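# Limits on Uniform Principal Angles for Fault Isolation on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large the principal angles between fault signature subspaces can be made, uniformly over the operating region, by the choice of sensors. We consider control-affine systems with $p$ smooth real-valued sensors of a configuration that ranges over a closed manifold. The $q<p$ actuator fault channels act along independent vector fields with a common relative degree. Any one sensor may fail at the same time, and all faults are arbitrary smooth signals. At a single operating point, the best minimal angle is known to be $\arccos\sqrt{q/p}$. We show that no choice of sensors keeps it above $\arccos\sqrt{q/(p-1)}$ everywhere. This value is the exact supremum, for every such manifold and vector fields, whenever $q$ divides $p-1$ or $p\ge q^2-q+3$. In these cases uniformity costs exactly one sensor, and in the remaining cases it costs less than two. With $s$ faulty sensors, a positive uniform angle is possible if and only if $p\ge q+s+1$. The results are illustrated on the attitude of a spacecraft.

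## 1. Introduction

A fault detection and identification (FDI) system must tell concurrent faults apart wherever the plant operates. Taheri et al. (2026) measure this ability by the minimal principal angle between the signature of one fault channel and the span of all the others. They prove that a channel is isolable at a state exactly when its angle is positive. They then propose to tune a mirror descent estimator using lower bounds on these angles over the operating region. This raises the question of how large such lower bounds can be, even with complete freedom in designing the sensors.

Earlier work bearing on this question falls into three groups. The first concerns isolability of a given plant, through parity relations (Chow and Willsky, 1984), invariant subspaces and distributions (Massoumnia, 1986; De Persis and Isidori, 2001), or statistical distances (Eriksson et al., 2013). The second concerns redundant linear measurements, for which equal-norm tight frames are optimal against the loss of one measurement (Goyal et al., 2001; Casazza and Kovačević, 2003). With $q$ actuator channels and $p$ sensors, such frames give the best angle at one operating point, $\cos^2\theta=q/p$.

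The third group is topological. Obstructions to global attitude coordinates and global stabilization are classical (Stuelpnagel, 1964; Bhat and Bernstein, 2000). On the other hand, $q+1$ functions can always be chosen whose derivatives along $q$ independent vector fields have full rank (Gromov and Eliashberg, 1971; Gromov, 1986). Metric versions go back to Nash (1954) and Kuiper (1955), and Datta (2012) treats distributions. Encoding such functions by a tight frame gives the uniform value $\cos^2\theta=(q+1)/p$. This is the best bound that we know how to deduce from earlier results. Immersions with restricted tangent planes have also been studied (Gromov, 1986; Ghomi, 2011), but to our knowledge the optimal angle has not been determined.

This paper makes three contributions. They concern smooth real-valued sensors on a closed configuration manifold, with independent actuator fault directions of a common relative degree.

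1. With one faulty sensor in an unknown position, every choice of $p>q$ sensors has a state at which some angle satisfies $\cos^2\theta\ge q/(p-1)$.
2. We construct sensors that approach this bound whenever $q$ divides $p-1$ or $p\ge q^2-q+3$. For $p>q+1$, no linear encoding of $q+1$ functions does so. For each $q$, the exact value remains open for finitely many $p$, and for these we bound it to within one sensor.
3. For $s$ faulty sensors, we find the least number of sensors, the exact optimal angle when $q=1$, and the leading term of $\cos^2\theta$ as $p\to\infty$ with $q$ and $s$ fixed.

## 2. Problem Formulation

### 2.1 Notation and Preliminaries

Norms are Euclidean for vectors and spectral for matrices. The standard basis vectors are $e_j$, and $T_i$ is the $i$-th column of a matrix $T$. For nonzero subspaces, $\theta_{\min}(U,V)\in[0,\pi/2]$ is the smallest angle between a nonzero vector of $U$ and one of $V$. The derivative of $h$ along a vector field $X$ is written $Xh$ or $L_Xh$. A closed manifold is a compact smooth manifold without boundary.

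We use two standard facts.

- **(F1)** For all $m\ge d\ge1$ there is a real $m\times d$ matrix $A$ with unit rows and $A^\top A=(m/d)I$ (Goyal et al., 2001).
- **(F2)** Every open cover of a closed $d$-manifold has a finite open refinement in which each point lies in at most $d+1$ sets (Hurewicz and Wallman, 1941).

### 2.2 System Model

Consider the system

$$
\dot x=f(x)+\sum_{l=1}^m g_l(x)u_l+\sum_{i=1}^q g_i^{\mathrm f}(x)f_{\mathrm a,i}(t),\qquad
y=h(\pi(x))+\sum_{j\in S}e_jf_{\mathrm s,j}(t).
\tag{1}
$$

The state lies on a manifold $M$. The configuration is $z=\pi(x)$, where $\pi:M\to Q$ is a smooth surjection. The designer chooses the smooth output map $h:Q\to\mathbb R^p$. The set $S$ of faulty sensors may be any subset of $\{1,\dots,p\}$ of size $s$, where $1\le s<p$. The fault signals are arbitrary smooth functions.

**Assumption 1.** The manifold $Q$ is closed. There are an integer $R\ge1$ and smooth vector fields $X_1,\dots,X_q$ on $Q$, with $q\ge1$, that are linearly independent at every point and satisfy

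$$
L_gL_f^{\,\ell}(\varphi\circ\pi)=0\quad(0\le\ell\le R-2),\qquad
L_{g_i^{\mathrm f}}L_f^{R-1}(\varphi\circ\pi)=(X_i\varphi)\circ\pi
$$

for every smooth $\varphi:Q\to\mathbb R$ and every control or fault field $g$.

For a closed state manifold one takes $Q=M$, $R=1$ and $X_i=g_i^{\mathrm f}$. For a mechanical system with configuration sensors one takes $M=TQ$ and $R=2$, and $X_i$ is the acceleration produced by the $i$-th fault.

### 2.3 Problem Statement

We seek the supremum, over all output maps $h$, of the smallest principal angle over all states, all sets $S$ and all fault channels. Section 3 defines this quantity and bounds it from above. Section 4 constructs output maps that bound it from below.

## 3. Fault Signature Subspaces and the Uniform Angle

### 3.1 Reduction to the Signature Matrix

Let $D_h(z)=[X_1h(z)\ \cdots\ X_qh(z)]\in\mathbb R^{p\times q}$. By Assumption 1, the actuator faults enter the stacked vector $(y,\dot y,\dots,y^{(R)})$ only in its last block, through $D_h(z)f_{\mathrm a}$. The $\ell$-th derivative of $f_{\mathrm s,j}$ enters the block $y^{(\ell)}$ along $e_j$.

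**Definition 2 (Signature and Residue Subspaces).** At a state with $D=D_h(z)$, the signature subspaces in $(\mathbb R^p)^{R+1}$ are

$$
\mathcal F_i=\{0\}^R\times\operatorname{span}(D_i),\qquad
\mathcal E_j=(\operatorname{span}e_j)^{R+1}\quad(j\in S).
$$

The residue subspace of a channel is the sum of the other $q+s-1$ signature subspaces. The angle of the channel is $\theta_{\min}$ between its signature and its residue.

This follows Taheri et al. (2026), with one difference. They differentiate only with respect to the value of a sensor fault. We also include its derivatives, which are free when the fault signal is arbitrary. Remark 9 treats their one-column signature.

All these subspaces split across the $R+1$ mutually orthogonal blocks. In each of the first $R$ blocks, a signature is orthogonal to its residue. Hence the angle of a channel is the angle in $\mathbb R^p$ between the corresponding vector in the list

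$$
D_1,\dots,D_q,\quad e_j\ (j\in S)
\tag{2}
$$

and the span of the others.

**Definition 3 (Optimal Uniform Angle).** Let $\theta_s(D)$ be the smallest of these angles over all channels and all $S$ of size $s$. Set $\theta_s(D)=0$ if a column of $D$ vanishes. Define

$$
\Theta_s(p)=\sup_{h\in C^\infty(Q,\mathbb R^p)}\ \inf_{z\in Q}\ \theta_s\big(D_h(z)\big).
$$

For linearly independent unit vectors, $\csc^2$ of each such angle is the corresponding diagonal entry of the inverse Gram matrix. In particular, $\theta_s$ is continuous at every matrix where it is positive.

**Lemma 4.** *Let $T$ have nonzero orthogonal columns, and let $U$ be obtained by normalizing them. Let $U_S$ consist of the rows of $U$ in $S$, and suppose that $\|U_S\|^2\le\gamma<1$. Then the angles of actuator $i$ and of sensor $j\in S$ satisfy*

$$
\tan^2\theta_{\mathrm a,i}\le\frac{\sum_{j'\in S}U_{j'i}^2}{1-\gamma},\qquad
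\tan^2\theta_{\mathrm s,j}\le\frac{\sum_{i'}U_{ji'}^2}{1-\gamma}.
$$

*In particular, every angle satisfies $\cos^2\theta\le\gamma$.*

**Proof.** The Gram matrix of the normalized list (2) is $\begin{bmatrix}I&U_S^\top\\U_S&I\end{bmatrix}$. The diagonal blocks of its inverse are $(I-G)^{-1}$, with $G=U_S^\top U_S$ and $G=U_SU_S^\top$. In both cases $(I-G)^{-1}\preceq I+G/(1-\gamma)$. Taking diagonal entries gives the two bounds. Each numerator is a diagonal entry of $G$ and is therefore at most $\gamma$. ∎

### 3.2 An Upper Bound for Every Output Map

If $D$ has rank $q$, the orthogonal projector onto $\operatorname{Im}D$ has trace $q$. Some $e_j$ then makes an angle with $\operatorname{Im}D$ for which $\cos^2\theta\ge q/p$. By (F1) and Lemma 4, this bound is attained. Thus the known optimum at a single point, for $s=1$ and $p\ge q$, is

$$
\Theta^{\mathrm{pt}}(p)=\arccos\sqrt{q/p}.
$$

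On a closed manifold, every sensor is insensitive to all actuators somewhere. This lowers the bound.

**Theorem 5 (Upper Bound).** *Under Assumption 1, every output map $h$ has a configuration $z$ at which*

$$
\cos^2\theta_s\big(D_h(z)\big)\ge\min\Big\{1,\frac{\max(q,s)}{p-1}\Big\}.
$$

*If $p\le q+s$, then $\theta_s(D_h(z))=0$.*

**Proof.** Let $z$ maximize the last component of $h$, and let $D=D_h(z)$. The last row of $D$ is zero. If $\operatorname{rank}D<q$, then $\theta_s(D)=0$. If $p\le q+s$, choose $S\subset\{1,\dots,p-1\}$. The $q+s$ vectors in (2) then lie in a space of dimension $p-1$, so again $\theta_s(D)=0$.

Otherwise let $\Pi$ be the orthogonal projector onto $\operatorname{Im}D$. Since $\operatorname{tr}\Pi=q$ and $\Pi_{pp}=0$, some $j$ has $\Pi_{jj}\ge q/(p-1)$. For any $S\ni j$, the other vectors in (2) span a space containing $\operatorname{Im}D$. The angle of sensor $j$ therefore has $\cos^2\theta\ge q/(p-1)$.

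Finally, let $S$ index the $s$ entries of $D_1$ that are largest in modulus. They carry at least the fraction $s/(p-1)$ of $\|D_1\|^2$. The angle of actuator 1 therefore has $\cos^2\theta\ge s/(p-1)$. ∎

## 4. Sensor Design with Reversible Families

Each column of $D_h$ is a derivative of a bounded function, so it cannot be a nonzero constant. It has to turn around, and the angles must stay large while it does. We first reduce the design of $h$ to a problem about matrices, and then construct the matrices.

### 4.1 From Matrix Families to Output Maps

**Definition 6 (Reversible Family).** A continuous map $T:[0,1]^q\to\mathbb R^{p\times q}$ is *reversible* if each column $T_i$ depends only on $\tau_1,\dots,\tau_i$ and

$$
T_i(\tau_1,\dots,\tau_{i-1},1)=-T_i(\tau_1,\dots,\tau_{i-1},0).
$$

It has *level* $c$ if, for every $\tau$, its rows have norm at most $1$ and its columns are orthogonal with squared norms at least $c$.

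The next lemma is a form of Gromov's convex integration (Gromov, 1986), with a corrugation of the type used by Theillière (2022). We prove the version that we need.

**Lemma 7.** *Suppose Assumption 1 holds. Let $\xi:Q\times[0,1]\to\mathbb R^p$ be continuous, with $\xi(z,1)=-\xi(z,0)$. For every $i\le q$ and $\varepsilon>0$ there are a smooth $h:Q\to\mathbb R^p$ and a continuous $\tau:Q\to[0,1]$ such that, for all $z\in Q$ and $l\le q$,*

$$
\|h(z)\|\le\varepsilon,\qquad \|X_lh(z)-\delta_{il}\,\xi(z,\tau(z))\|\le\varepsilon .
$$

**Proof.** Let $K=\max\|\xi\|$ and $d=\dim Q$, and fix $\eta\in(0,1)$. By independence, at each point some smooth function $\varphi$ on $Q$ satisfies $X_l\varphi=\delta_{il}$ for all $l$. By (F2), there are an open cover $\Omega_1,\dots,\Omega_J$ of multiplicity at most $d+1$ and smooth functions $\varphi_a:Q\to\mathbb R$ with

$$
|X_l\varphi_a-\delta_{il}|\le\eta\quad\text{on }\Omega_a .
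$$

Choose continuous $\chi_a:Q\to[0,1]$, vanishing outside $\Omega_a$, such that at every point some $\chi_a$ equals $1$.

We construct continuous functions $F_a:Q\times\mathbb R\to[0,1]$ of period $1$ in the second argument. Write

$$
\bar\xi_a(z)=\int_0^1\xi\big(z,F_a(z,v)\big)\,dv .
$$

Take $F_0$ independent of $z$, equal to $0$ on a fraction $(1-\eta)/2$ of the period and equal to $1$ on the same fraction. Then $\|\bar\xi_0\|\le K\eta$.

Given $F_{a-1}$, define

$$
m_a(z,v)=\int_0^1\xi\Big(z,F_{a-1}\big(z,\,v+(1-\chi_a(z))v'\big)\Big)\,dv'-\bar\xi_{a-1}(z).
$$

This function is continuous and bounded by $2K$. It has period $1$ and mean zero in $v$, and it vanishes for $z\notin\Omega_a$. Approximate it uniformly by a smooth function $\tilde m_a$ with period $1$ and mean zero in $v$. Then $G_a(z,v)=\int_0^v\tilde m_a(z,v')\,dv'$ is smooth and periodic in $v$. The map $h^a(z)=\lambda_a^{-1}G_a(z,\lambda_a\varphi_a(z))$ satisfies

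$$
X_lh^a=\tilde m_a(z,\lambda_a\varphi_a)\,X_l\varphi_a+O(\lambda_a^{-1})
$$

uniformly on $Q$. Taking the approximation close enough, and then $\lambda_a$ large enough, gives

$$
\|h^a\|\le\eta/J,\qquad \|X_lh^a-m_a(z,\lambda_a\varphi_a)\,X_l\varphi_a\|\le\eta/J .
\tag{3}
$$

Now set

$$
F_a(z,v)=F_{a-1}\Big(z,\ \lambda_a\varphi_a(z)+2(1-\chi_a(z))\operatorname{dist}(v,\mathbb Z)\Big).
$$

The map $v\mapsto2\operatorname{dist}(v,\mathbb Z)$ preserves Lebesgue measure on $[0,1]$. Hence

$$
\bar\xi_a(z)=\bar\xi_{a-1}(z)+m_a\big(z,\lambda_a\varphi_a(z)\big).
\tag{4}
$$

The function $F_a(z,\cdot)$ is constant if $\chi_a(z)=1$ or if $F_{a-1}(z,\cdot)$ is constant. Thus $F_J(z,\cdot)$ is constant for every $z$. Its value $\tau(z)$ is continuous in $z$, and $\bar\xi_J(z)=\xi(z,\tau(z))$.

Let $h=\sum_ah^a$, so that $\|h\|\le\eta$. At most $d+1$ of the functions $m_a$ are nonzero at any $z$. Summing (3) and (4) therefore gives

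$$
\|X_lh-\delta_{il}\bar\xi_J\|\le\eta+2K(d+1)\eta+K\eta .
$$

The claim follows by taking $\eta$ small. ∎

**Proposition 8 (Realization).** *Suppose Assumption 1 holds, and let $T$ be reversible with $\theta_s(T(\tau))\ge\theta_0>0$ for all $\tau$. For every smooth $h_0:Q\to\mathbb R^p$ and every $\varepsilon>0$, there is a smooth $h$ such that, on all of $Q$,*

$$
\|h-h_0\|\le\varepsilon,\qquad \theta_s(D_h)\ge\theta_0-\varepsilon .
$$

**Proof.** Apply Lemma 7 for $i=1,\dots,q$ in turn, with

$$
\xi(z,\cdot)=T_i\big(\tau_1(z),\dots,\tau_{i-1}(z),\cdot\big).
$$

Let $\tilde h$ be the sum of the resulting maps. Both $\|\tilde h(z)\|$ and $\|D_{\tilde h}(z)-T(\tau(z))\|$ can be made uniformly as small as desired.

By continuity and compactness, there is $\eta>0$ such that $\theta_s\ge\theta_0-\varepsilon$ within distance $2\eta$ of $T([0,1]^q)$. Choose $\Lambda>0$ with $\|D_{h_0}\|\le\Lambda\eta$ on $Q$. Then choose $\tilde h$ with $\|\tilde h\|\le\varepsilon/\Lambda$ and $\|D_{\tilde h}-T(\tau)\|\le\eta$. For $h=h_0+\Lambda\tilde h$, the matrix $D_h/\Lambda$ is within $2\eta$ of $T(\tau)$. Scaling does not change the angles. ∎

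### 4.2 Families with One Spare Sensor

The constructions use two elementary objects.

The *rotating frame* in $\mathbb R^d$ starts from $\nu_0=e_1$. For $i=1,\dots,d-1$, set

$$
o_i=\cos(\pi\tau_i)\,\nu_{i-1}+\sin(\pi\tau_i)\,e_{i+1},\qquad
\nu_i=-\sin(\pi\tau_i)\,\nu_{i-1}+\cos(\pi\tau_i)\,e_{i+1}.
$$

The family $[o_1\ \cdots\ o_{d-1}]$ is reversible, and $\nu=\nu_{d-1}$ completes it to an orthonormal basis.

A *sign path* $\sigma:[0,1]\to[-1,1]^m$ goes continuously from $(1,\dots,1)$ to $(-1,\dots,-1)$, moving one coordinate at a time. At most one of its coordinates has modulus less than $1$ at any time.

**Remark 9.** With the one-column signatures $(e_j,0,\dots,0)$, which describe constant sensor faults, every sensor channel is orthogonal to all other channels. The proof of Theorem 5 shows that some actuator angle still vanishes somewhere if $p\le q$. If $p\ge q+1$, the proof of Proposition 8 applied to the rotating frame in $\mathbb R^{q+1}$ brings all angles arbitrarily close to $\pi/2$. This case is essentially contained in the work on immersions and partial isometries cited in Section 1.

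From now on, let $p\ge q+1$ and write

$$
p-1=kq+r,\qquad k\ge1,\quad 0\le r<q .
\tag{5}
$$

In both constructions below, the first $q-1$ columns turn around without using the last sensor. The last column is reversed one block of rows at a time, and the last sensor makes up for the block in transition.

**Lemma 10.** *There is a reversible family of level $k+r/(q+1)$.*

**Proof.** Let $\beta=r/(q+1)$. By (F1), there is a $(q+r+1)\times(q+1)$ matrix with unit rows whose columns have Gram matrix $(1+\beta)I$. Multiply it on the right by an orthogonal matrix so that its last row becomes $e_{q+1}^\top$, and delete that row. The result $[A\ \ a]$ has unit rows and satisfies

$$
A^\top A=(1+\beta)I_q,\qquad A^\top a=0,\qquad \|a\|^2=\beta .
$$

Take the rotating frame in $\mathbb R^q$ and a sign path $\sigma(\tau_q)$ with $k+1$ coordinates. Define

$$
T_i=(\underbrace{o_i,\dots,o_i}_{k-1},\ Ao_i,\ 0)\qquad(i<q),
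$$

$$
T_q=\Big(\sigma_1\nu,\dots,\sigma_{k-1}\nu,\ \ \sigma_kA\nu+\sqrt{1-\sigma_k^2}\;a,\ \ \sigma_{k+1}\Big).
$$

These vectors have $kq+r+1=p$ entries. The family is reversible and its columns are orthogonal. We have $\|T_i\|^2=k+\beta$ for $i<q$, and

$$
\|T_q\|^2=\sum_{b=1}^{k+1}\sigma_b^2+\beta\ge k+\beta .
$$

The rows in the first $k-1$ blocks and the last row have norm at most $1$. In the remaining block, the Cauchy–Schwarz inequality bounds the square of the $j$-th entry of $T_q$ by $(A\nu)_j^2+a_j^2$. Each row there is thus no longer than the corresponding row of $[A\ \ a]$. ∎

This construction spends part of the row norms on the auxiliary column $a$. To avoid that loss, we keep the fractional part of the level in one small block of rows, as in the spectral tetris construction of tight frames (Casazza et al., 2011). The new step is to pass this fractional part to another block while the first column is reversed.

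**Lemma 11.** *If $r\ge1$ and $k+r>q$, there is a reversible family of level $k+r/q$.*

**Proof.** Here $q\ge2$. Let $\alpha=r/q$ and $c=k+\alpha$, so that $p-1=qc$. Consider a vector $t\in\mathbb R^{p-1}$ and matrices $B_1,\dots,B_{k+1}\in\mathbb R^{(p-1)\times(q-1)}$, with sum $B$. Call this tuple *admissible* if:

1. for every $j$, at most one $B_b$ has a nonzero $j$-th row;
2. $B_b^\top t=0$ and $B_b^\top B_b=w_bI$, where $0\le w_b\le1$ and $\sum_bw_b=c$;
3. all rows of $[t\ \ B]$ are unit vectors.

Summing the squared row norms gives $\|t\|^2=qc-(q-1)c=c$.

**Initial tuple.** Call a vector in $\mathbb R^q$ *flat* if its entries are $\pm q^{-1/2}$. For an orthogonal $q\times q$ matrix $O$ with flat first column, and for $w\in[0,1]$, let

$$
O(w)=O\operatorname{diag}\big(\sqrt{q-(q-1)w},\ \sqrt w,\dots,\sqrt w\big).
$$

Its columns are orthogonal, and each row has squared norm

$$
\frac{q-(q-1)w}{q}+w\Big(1-\frac1q\Big)=1 .
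$$

Partition the $p-1$ rows into sets $G_1,\dots,G_k$ of size $q-1$, a set $G_{k+1}$ of size $q$, and a set $F$ of size $k+r-q\ge1$. On $G_b$ with $b\le k$, set $B_b=I$. On $G_{k+1}$, set $[t\ \ B_{k+1}]=O(\alpha)$. On $F$, set the entries of $t$ to $1$. All other entries are zero. This tuple is admissible.

**Two moves.** The following continuous moves preserve admissibility.

- *Rotation.* Suppose $B_b$ is supported on $q$ rows, on which the other matrices vanish and $[t\ \ B_b]$ is an orthogonal matrix. Multiply these rows on the left by a path in $SO(q)$ that starts at $I$. Since $q\ge2$, this can carry the restriction of $t$ to any unit vector.
- *Exchange.* Suppose $B_1$ and $B_{k+1}$ are supported on disjoint sets of $q$ rows, on which $[t\ \ B_1]$ and $[t\ \ B_{k+1}]$ have the forms $O'(w_1)$ and $O(w_{k+1})$. Vary the two weights in $[0,1]$, keeping their sum and the matrices $O',O$ fixed.

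**Reversal of $t$.** Fix $j_0\in F$ and proceed as follows.

- (a) For each $j\in F\setminus\{j_0\}$ in turn, rotate on $G_1\cup\{j\}$ so that the restriction of $t$ goes from $e_j$ to $-e_j$. Afterwards row $j$ of $B_1$ is zero by condition 3, and $B_1$ is again an orthogonal matrix on $G_1$.
- (b) Rotate on $G_1\cup\{j_0\}$ until $t$ is flat there.
- (c) Exchange $(w_1,w_{k+1})$ from $(1,\alpha)$ to $(\alpha,1)$.
- (d) The set $G_{k+1}$ now carries an orthogonal matrix. Rotate on it until the restriction of $t$ has changed sign. That restriction is then flat again.
- (e) Exchange the weights back to $(1,\alpha)$.
- (f) Rotate on $G_1\cup\{j_0\}$ until the restriction of $t$ is $-e_{j_0}$.

This is a continuous path of admissible tuples along which $t$ goes to $-t$. Parametrize it by $\tau_1\in[0,1]$.

**The family.** Take the rotating frame in $\mathbb R^{q-1}$ with parameters $\tau_2,\dots,\tau_{q-1}$, and a sign path $\sigma(\tau_q)$ with $k+2$ coordinates. Define

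$$
T_1=(t,0),\qquad T_i=(Bo_{i-1},0)\quad(1<i<q),\qquad
T_q=\Big(\sum_{b=1}^{k+1}\sigma_bB_b\nu,\ \sigma_{k+2}\Big).
$$

This family is reversible. Condition 1 gives $B_b^\top B_{b'}=0$ for $b\ne b'$. Together with condition 2, this shows that the columns are orthogonal and that $\|T_i\|^2=c$ for $i<q$. Since every $w_b\le1$ and at most one coordinate of $\sigma$ is in transition,

$$
\|T_q\|^2=\sum_bw_b\sigma_b^2+\sigma_{k+2}^2\ge(c+1)-1=c .
$$

By condition 1, each row $j<p$ of $T$ is no longer than row $j$ of $[t\ \ B]$, which is a unit vector. The last row has norm $|\sigma_{k+2}|\le1$. ∎

### 4.3 The Optimal Angle for One Faulty Sensor

The upper bound and the two constructions combine into the main result.

**Theorem 12 (Optimal Uniform Angle).** *Suppose Assumption 1 holds, let $p\ge q+1$, and define $k,r$ by (5). Then*

$$
k+\frac r{q+1}\ \le\ \sec^2\Theta_1(p)\ \le\ k+\frac rq .
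\tag{6}
$$

*If $r=0$ or $k+r>q$, and in particular whenever $p\ge q^2-q+3$, then*

$$
\Theta_1(p)=\arccos\sqrt{\frac q{p-1}}=\Theta^{\mathrm{pt}}(p-1).
\tag{7}
$$

*For every $p\ge q+2$, one has $\Theta^{\mathrm{pt}}(p-2)<\Theta_1(p)\le\Theta^{\mathrm{pt}}(p-1)$.*

**Proof.** The upper bound in (6) is Theorem 5. For $p=q+1$ it gives $\Theta_1(p)=0$, as claimed.

Let $p\ge q+2$, and let $T$ be a reversible family of level $c>1$. After its columns are normalized, every row has squared norm at most $1/c$. Lemma 4 gives $\cos^2\theta_1(T(\tau))\le1/c$, and Proposition 8 gives $\sec^2\Theta_1(p)\ge c$. Lemma 10 now proves the lower bound in (6), and hence (7) for $r=0$. Lemma 11 proves (7) when $r\ge1$ and $k+r>q$.

If $p\ge q^2-q+3$, then either $k\ge q$, or $k=q-1$ and $r\ge2$. In both cases $r=0$ or $k+r>q$. The last assertion follows from (6) and the inequality $r/(q+1)>(r-1)/q$. ∎

**Remark 13 (Linear Redundancy Is Suboptimal).** Suppose all sensors are linear combinations of $q+1$ functions, so that $h$ takes values in a subspace $L$ of dimension $q+1$. The projection $v$ of some $e_j$ onto $L$ has $\|v\|^2\ge(q+1)/p$. Choose a nonzero $a\in L$ orthogonal to $v$. At a maximum of $\langle a,h\rangle$, either $D_h$ has rank less than $q$, or $\operatorname{Im}D_h=L\cap a^\perp$ contains $v$. In both cases $\cos^2\theta_1\ge(q+1)/p$, which exceeds $q/(p-1)$ for every $p>q+1$.

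**Remark 14.** The value (7) is a supremum, and we do not claim that it is attained. The maps that approach it oscillate rapidly, and we give no bound on their second derivatives. The theorem therefore describes the limit of the first-order angle criterion. It does not guarantee the performance of an observer under faults of a fixed size.

### 4.4 Several Faulty Sensors

**Theorem 15.** *Suppose Assumption 1 holds and $1\le s<p$.*

- *(a) $\Theta_s(p)>0$ if and only if $p\ge q+s+1$.*
- *(b) If $q=1$, then $\cos^2\Theta_s(p)=s/(p-1)$.*
- *(c) For fixed $q$ and $s$, $\cos^2\Theta_s(p)=\max(q,s)/p+O(p^{-2})$ as $p\to\infty$.*

**Proof.** Theorem 5 gives the necessity in (a) and the lower bounds on $\cos^2\Theta_s$ in (b) and (c). By Proposition 8, it remains to supply reversible families.

(a) We use a real Reed–Solomon code. Let the columns of $V\in\mathbb R^{p\times(q+1)}$ be an orthonormal basis of the space of vectors $(P(1),\dots,P(p))$, where $P$ is a polynomial of degree at most $q$. A nonzero vector of this form has at least $p-q>s$ nonzero entries. Hence $\max_S\|V_S\|<1$. Apply Lemma 4 to $T=V[o_1\ \cdots\ o_q]$, using the rotating frame in $\mathbb R^{q+1}$.

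(b) The case $s=p-1$ follows from (a). Otherwise let $T$ be a sign path with $p$ coordinates. Its normalized entries have squares at most $1/(p-1)$, so Lemma 4 applies with $\gamma=s/(p-1)$.

(c) Let $H$ be the $2^q\times q$ matrix whose rows are all the sign vectors. Let $\sigma$ be a sign path with $m=\lfloor p/2^q\rfloor$ coordinates, and set

$$
T_i=\big(\sigma_1(\tau_i)H_i,\dots,\sigma_m(\tau_i)H_i,\ 0,\dots,0\big).
$$

This family is reversible and its entries lie in $[-1,1]$. Its columns are orthogonal, with squared norms at least $p'=p-2^{q+1}$. For $p'>sq$, Lemma 4 with $\gamma=sq/p'$ bounds every angle by

$$
\cos^2\theta\le\tan^2\theta\le\frac{\max(q,s)}{p'-sq}.\qquad ∎
$$

## 5. Spacecraft Case Study

Consider a spacecraft with attitude $C\in SO(3)$, inertia matrix $J$, and three monitored reaction wheels with independent axes $a_1,a_2,a_3$. For attitude sensors, Assumption 1 holds with $Q=SO(3)$, $R=2$ and $X_i(C)=C[J^{-1}a_i]_\times$, where $[\cdot]_\times$ is the cross-product matrix. A fourth monitored wheel would make the columns of $D_h$ dependent for every $h$.

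For one faulty sensor, Theorem 12 gives the following values, rounded to one decimal place.

| Sensors $p$ | Best angle at one attitude | Best angle over all attitudes |
|---|---|---|
| 4 | 30.0° | 0° |
| 5 | 39.2° | between 26.6° and 30.0° |
| 6 | 45.0° | between 35.3° and 39.2° |
| 7 | 49.1° | 45.0° |
| 8 | 52.2° | between 48.2° and 49.1° |
| 9 | 54.7° | 52.2° |
| $p\ge10$ | $\arccos\sqrt{3/p}$ | $\arccos\sqrt{3/(p-1)}$ |

Four sensors can show a margin close to 30° on all trajectories sampled near a nominal attitude, although their margin over $SO(3)$ is necessarily zero.

For comparison, suppose the nine entries of $C$ are measured. Along a body rate $\omega$, the derivative of $C_{ab}$ is $\langle\omega,e_b\times C^\top e_a\rangle$, while $\|C[\omega]_\times\|_F^2=2\|\omega\|^2$. The angle of that sensor therefore satisfies $\cos^2\theta=(1-C_{ab}^2)/2$, and it equals 45° wherever $C_{ab}=0$. Seven suitably designed sensors approach the same uniform angle.

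## 6. Conclusion

We bounded the principal angles that real-valued sensors can maintain on a closed configuration manifold, for independent actuator fault directions of a common relative degree. With one faulty sensor, the optimal uniform angle for $p$ sensors equals the pointwise optimum for $p-1$ sensors whenever $q$ divides $p-1$ or $p\ge q^2-q+3$. In these cases it depends on neither the manifold nor the vector fields. The exact value remains open when $1\le r\le q-k$ in (5), the smallest case being $q=2$, $p=4$. It also remains open, in general, when both $q$ and $s$ exceed one.
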